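# A Short Proof of Large Support for Bayesian Nonparametric Covariance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance regression prior of Fox and Dunson (2015) is built from factor loadings that mix infinitely many Gaussian processes. Its main theoretical guarantee is large support in the uniform norm. We give a short proof based on a single power series for the loadings. Finitely many coefficients approximate the target, and the independent remainder has small mean. The argument uses neither Wishart distributions nor a support theorem for Gaussian measures, and it identifies the support exactly. It also shows that the published statement needs a qualification. The statement holds in full if the loadings of the target are understood to be continuous. If discontinuous loadings are admitted, it still holds for scalar predictors or sufficiently many factors, but it has a counterexample with two predictors. Our theorem covers every target for which the published conclusion is true.

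**Keywords:** covariance regression, Gaussian process, latent factor model, nonparametric Bayes, prior support

## 1. Introduction

In epidemiology, finance and neuroscience, the dependence among responses often changes with time or location. A Bayesian analysis can recover such changes only if its prior gives mass to their neighborhoods. A first question about a prior on covariance functions is therefore which functions lie in its support.

Let $\Sigma(x)$ be the covariance of a $p$-variate response at a predictor value $x\in\mathcal X\subset\mathbb R^q$. Fox and Dunson (2015) model it as $\Lambda(x)\Lambda(x)'+\Sigma_0$, with random $p\times k$ loadings $\Lambda(x)$ and diagonal $\Sigma_0$. Their Theorem 2 asserts that the prior charges every uniform neighborhood of a continuous target having such a decomposition with $k^*\le k$ factors. The case $k\ge p$ appeared in Fox and Dunson (2011).

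Their proof covers $\mathcal X$ by small balls and splits the error on each ball into three terms. It then combines a separate continuity theorem with the support of the Wishart distribution at the centers. The difficulty in this approach is to control all the balls at once, and their Eq. (15) leaves it unresolved: events of positive probability can have a null intersection. Durante and Dunson (2013) describe similar reasoning for dynamic networks. Hardcastle et al. (2026) obtain contraction rates for a different, spline-based model, assuming smooth true loadings. We know of no other proof of the Fox–Dunson theorem.

Support results for a single Gaussian process are well established (Ghosal and Roy, 2006; Tokdar and Ghosh, 2007). The general theory identifies the support with the closure of the reproducing kernel Hilbert space (van der Vaart and van Zanten, 2008, Lemma 5.1), which is dense for the squared exponential kernel (Steinwart, 2001). A proof along these lines would rest on sample path continuity, positivity of small ball probabilities and the Cameron–Martin theorem.

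We work directly with a power series for the loadings. The proof has three steps:

1. *Continuity of the loadings* (via one absolutely convergent series)
2. *Full support of the loadings* (via independence of a partial sum and its remainder)
3. *Support of the covariance* (via continuity of $(\Lambda,\Sigma_0)\mapsto\Lambda\Lambda'+\Sigma_0$).

The ingredients are classical. The expansion of the kernel and its use with the Weierstrass theorem are in Steinwart (2001) and Steinwart et al. (2006). Splitting off the remainder is a standard device for random series. Bhattacharya and Dunson (2011) pass from loadings to covariances in the same way for a model without predictors.

Section 2 recalls the prior and states the results, and Section 3 discusses them. Appendix A gives the proofs, beginning with the complete proof of the support theorem. Appendix B proves a supplementary bound that the support theorem does not use.

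## 2. Covariance Regression Priors

The model, priors and assumptions below are those of Fox and Dunson (2015).

### 2.1 Model Specification

Let $\mathcal X\subset\mathbb R^q$ be compact, and let $\mathcal P_p^+$ be the set of $p\times p$ positive semidefinite matrices. The model is

$$\Sigma(x)=\Lambda(x)\Lambda(x)'+\Sigma_0,\qquad \Lambda(x)=\Theta\xi(x),\tag{1}$$

where $\Theta=(\theta_{j\ell})$ is $p\times L$, $\xi(x)$ is $L\times k$, and $\Sigma_0=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Here $k$ is finite, while $L$ may be finite or infinite.

We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm. For a function $F$, we write $\|F\|=\sup_x\|F(x)\|_2$. The choice of matrix norm does not affect the support.

### 2.2 Prior Specification

The components $\xi$, $\Theta$ and $\Sigma_0$ are independent, with laws $\Pi_\xi$, $\Pi_\Theta$ and $\Pi_{\Sigma_0}$. They induce a law $\Pi_\Sigma$ through (1). The entries of $\xi$ are independent centered Gaussian processes with continuous paths and covariance

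$$c(x,y)=\exp(-\kappa\|x-y\|_2^2),\qquad\kappa>0.$$

The precisions $\sigma_j^{-2}$ are independent $\mathrm{Ga}(a_\sigma,b_\sigma)$ variables. The law $\Pi_\Theta$ is restricted only by the two assumptions below.

### 2.3 Properties

We first determine the support of $\Pi_\Sigma$, and then ask which targets with discontinuous loadings belong to it.

#### 2.3.1 Large Support

**Definition 1** *A function $\Sigma^*:\mathcal X\to\mathcal P_p^+$ is **$k$-decomposable** if $\Sigma^*(x)=\Lambda^*(x)\Lambda^*(x)'+\Sigma_0^*$ for some $\Lambda^*:\mathcal X\to\mathbb R^{p\times k}$ and some nonnegative diagonal $\Sigma_0^*$. It is **continuously $k$-decomposable** if $\Lambda^*$ can be chosen continuous.*

**Assumption 2.1** *For each row $j$, $\sum_\ell E|\theta_{j\ell}|<\infty$.*

**Assumption 2.2** *With positive probability, $\Theta$ has rank $p$.*

**Theorem 2** *Let $\mathcal X$ be compact and let Assumptions 2.1 and 2.2 hold. A continuous $\Sigma^*:\mathcal X\to\mathcal P_p^+$ satisfies*

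$$\Pi_\Sigma\Big(\sup_{x\in\mathcal X}\|\Sigma(x)-\Sigma^*(x)\|_2<\epsilon\Big)>0\quad\text{for all }\epsilon>0\tag{2}$$

*if and only if it is a uniform limit of continuously $k$-decomposable functions. In particular, (2) holds whenever $\Sigma^*$ is continuously $k^*$-decomposable and $k\ge k^*$.*

The last sentence is the theorem of Fox and Dunson (2015), with the loadings of the target understood to be continuous. Informally, the prior reaches everything that any $k$-factor model with continuous loadings can approximate.

#### 2.3.2 Discontinuous Loadings

As printed, the definition in Fox and Dunson (2015) does not ask for a continuous $\Lambda^*$. Their theorem holds under this literal reading in the following cases. The first is the setting of their 2011 report, and the second includes all their simulations and their influenza application.

**Corollary 3** *Under the assumptions of Theorem 2, let $\Sigma^*$ be continuous and $k^*$-decomposable, and let $k\ge k^*$. Then (2) holds if (i) $k\ge p$, or (ii) $q=1$, or (iii) $k\ge k^*+q-1$.*

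Without some further condition, the literal statement is false.

**Proposition 4** *In each of the following settings there is a continuous, positive definite, $1$-decomposable $\Sigma^*$ such that $\Pi_\Sigma(\|\Sigma-\Sigma^*\|<1/2)=0$ for every prior as in Theorem 2:*

*(i) $p=2$, $k=1$ and $\mathcal X=[-1,1]^q$, for any $q\ge2$;*

*(ii) any $p>k\ge1$, with $\mathcal X=\{uu':u\in\mathbb R^p,\ \|u\|_2=1\}\subset\mathbb R^{p^2}$.*

In (i), the leading eigenvector of the target changes sign as the predictor goes once around a circle, and continuous loadings cannot follow it. This is the familiar Möbius band. Part (ii) uses its higher-dimensional analogue, the tautological line bundle (Milnor and Stasheff, 1974).

**Remark 5** *Conditions (i) and (ii) of Corollary 3 are therefore sharp. For given $p$ and $k$, the literal statement holds on all compact predictor spaces exactly when $k\ge p$. For given $q$, it holds for all $p$, $k$ and $\mathcal X$ exactly when $q=1$.*

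## 3. Discussion

The support theorem becomes elementary when the approximation is made in the loadings, over the whole predictor space at once. Each assumption then has one role. Assumption 2.1 makes the series converge, and Assumption 2.2 gives its coefficients a positive density. The same proof applies to any kernel $\sum_\alpha e_\alpha(x)e_\alpha(y)$ whose features are continuous, have summable uniform norms and span a dense subspace of $C(\mathcal X)$.

The counterexample leaves the case for low-rank modeling intact. By Corollary 3, at most $q-1$ additional factors remove the obstruction, however large $p$ is. For planar predictors, one additional factor always suffices and is sometimes necessary. We do not claim that $q-1$ is optimal for every $q$.

## Appendix A: Proofs of the Main Results

**Proof of Theorem 2.**

*Step 1: A series for the loadings.* For multi-indices $\alpha\in\{0,1,\dots\}^q$, put

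$$e_\alpha(x)=e^{-\kappa\|x\|_2^2}\prod_{i=1}^q\frac{(\sqrt{2\kappa}\,x_i)^{\alpha_i}}{\sqrt{\alpha_i!}}.$$

Expanding $e^{2\kappa x'y}$ gives $\sum_\alpha e_\alpha(x)e_\alpha(y)=c(x,y)$. Also $\sum_\alpha\|e_\alpha\|<\infty$, because $\mathcal X$ is bounded and $\sum_n t^n/\sqrt{n!}$ converges for all $t$.

We may therefore realize $\Pi_\xi$ as the law of $\xi=\sum_\alpha G_\alpha e_\alpha$, where the entries of all the $L\times k$ arrays $G_\alpha$ are independent standard normals, independent of $(\Theta,\Sigma_0)$. Indeed, in each entry the sum of the uniform norms of the terms has finite mean. That entry thus converges uniformly, almost surely, to a continuous centered Gaussian process with covariance $c$.

By Assumption 2.1, for all $j$ and $h$,

$$E\sum_{\ell,\alpha}|\theta_{j\ell}|\,|(G_\alpha)_{\ell h}|\,\|e_\alpha\|\le\sum_\ell E|\theta_{j\ell}|\sum_\alpha\|e_\alpha\|<\infty.$$

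So almost surely the double series for $\Theta\xi$ converges absolutely in the uniform norm. Hence $\Lambda$ is continuous and

$$\Lambda=\sum_\alpha B_\alpha e_\alpha,\qquad B_\alpha=\Theta G_\alpha.$$

*Step 2: The loadings have full support.* Fix a continuous $F:\mathcal X\to\mathbb R^{p\times k}$ and $\delta>0$. Condition on a value of $\Theta$ with absolutely summable rows and rank $p$. Then the $B_\alpha$ are i.i.d., with independent $\mathrm N_p(0,\Theta\Theta')$ columns. Since $\Theta\Theta'$ is positive definite, each $B_\alpha$ has an everywhere positive density on $\mathbb R^{p\times k}$.

The Weierstrass theorem, applied to $e^{\kappa\|x\|_2^2}F(x)$, gives $n$ and matrices $A_\alpha$ with $\|\sum_{|\alpha|\le n}A_\alpha e_\alpha-F\|<\delta$. Increase $n$, adding zero coefficients, until $E(\|B_0\|_2\mid\Theta)\sum_{|\alpha|>n}\|e_\alpha\|<\delta$. Consider the events

$$\Big\|\sum_{|\alpha|\le n}B_\alpha e_\alpha-F\Big\|<\delta\qquad\text{and}\qquad\Big\|\sum_{|\alpha|>n}B_\alpha e_\alpha\Big\|<\delta.$$

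The first has positive probability because it asks finitely many $B_\alpha$ to lie in a nonempty open set. The second has positive probability because the norm in it has mean less than $\delta$. They involve disjoint sets of coefficients and so are independent. Thus $\Pr(\|\Lambda-F\|<2\delta\mid\Theta)>0$. By the two assumptions, the values of $\Theta$ considered form a set of positive probability, so $\Pr(\|\Lambda-F\|<2\delta)>0$.

*Step 3: From loadings to covariances.* Let $\mathcal Z$ be the space of pairs $(F,D)$, with $F$ continuous and $D$ nonnegative diagonal. The $\sigma_j^2$ have positive densities on $(0,\infty)$ and are independent of one another and of $\Lambda$. By Step 2, $(\Lambda,\Sigma_0)$ therefore lies in each nonempty open subset of $\mathcal Z$ with positive probability. The set

$$\{(F,D)\in\mathcal Z:\ \|FF'+D-\Sigma^*\|<\epsilon\}$$

is open, so it has positive probability exactly when it is nonempty. This is the claimed equivalence. For the last assertion, append $k-k^*$ zero columns to $\Lambda^*$. ■

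**Proof of Corollary 3, parts (i) and (ii).** If $k\ge p$, the continuous loadings $[\,\Sigma^*(x)^{1/2}\ \ 0\,]$ and a zero diagonal part decompose $\Sigma^*$, so Theorem 2 applies.

Let $q=1$. We align the loadings along a grid by Procrustes rotations and interpolate. Pad $\Lambda^*$ to $k$ columns. The function $S=\Lambda^*\Lambda^{*\prime}=\Sigma^*-\Sigma_0^*$ is uniformly continuous, and $\Lambda^*$ is bounded because $\|\Lambda^*(x)\|_2^2=\operatorname{tr}S(x)$.

Let $d(A,B)$ be the minimum of $\|A-BU\|_2$ over orthogonal $k\times k$ matrices $U$. This function is continuous, and it vanishes when $AA'=BB'$, since the rows then have the same Gram matrix. By compactness, $d(A,B)\to0$ uniformly over bounded $A,B$ as $AA'-BB'\to0$. Given $\eta>0$, there is thus $h>0$ such that

$$d(\Lambda^*(x),\Lambda^*(y))<\eta\quad\text{whenever }|x-y|\le h.$$

Let $x_1<\dots<x_n$ list the smallest and largest points of the nonempty sets $\mathcal X\cap[jh,(j+1)h]$, $j\in\mathbb Z$. Choose orthogonal $U_i$ successively so that the matrices $A_i=\Lambda^*(x_i)U_i$ satisfy $\|A_i-A_{i+1}\|_2=d(\Lambda^*(x_i),\Lambda^*(x_{i+1}))$. Let $F$ interpolate the $A_i$ linearly.

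Each $x\in\mathcal X$ is a knot or lies between consecutive knots at most $h$ apart. So for some $i$ we have $|x-x_i|\le h$ and $\|F(x)-A_i\|_2<\eta$, whence $d(F(x),\Lambda^*(x))<2\eta$. It follows that $\|FF'-S\|\le4\eta(\|\Lambda^*\|+\eta)$. Let $\eta\to0$ and apply Theorem 2. ■

**Proof of Proposition 4.** By Step 1 above, $\Lambda$ is almost surely continuous. It is therefore enough to rule out $\|FF'+D-\Sigma^*\|<1/2$ for continuous $F$ and diagonal $D$. Suppose this inequality holds for the targets defined below.

For (ii), take $\Sigma^*(uu')=I_p+uu'$. Choosing $u$ with $u_j=0$ and looking at the $(j,j)$ entry gives $D_{jj}<3/2$ for each $j$. The Borsuk–Ulam theorem says that a continuous odd map from the unit sphere of $\mathbb R^p$ to $\mathbb R^k$, $k<p$, has a zero (Matoušek, 2003, Theorem 2.1.1). Hence $F(uu')'u=0$ for some unit vector $u$. At $x=uu'$,

$$u'\big(\Sigma^*(x)-F(x)F(x)'-D\big)u=2-u'Du>1/2,\tag{3}$$

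which is a contradiction.

For (i), take

$$\Sigma^*(x)=I_2+\frac12\begin{pmatrix}r+x_1&x_2\\x_2&r-x_1\end{pmatrix},\qquad r=\sqrt{x_1^2+x_2^2}.$$

The second term has trace $r\ge0$ and determinant zero, so $\Sigma^*$ is $1$-decomposable. At $x(t)=(\cos t,\sin t,0,\dots,0)$ we have $\Sigma^*(x(t))=I_2+u_tu_t'$, where $u_t=(\cos(t/2),\sin(t/2))'$. The values $t=0,\pi$ give $D_{jj}<3/2$ as before. The continuous scalar $F(x(t))'u_t$ takes opposite values at $0$ and $2\pi$, so it vanishes for some $t$. There (3) again gives a contradiction. ■

## Appendix B: Additional Factors for Multivariate Predictors

Here we prove Corollary 3(iii). The argument is deterministic, and extends the proof of part (ii) by aligning whole slices of the predictor space. The alignment formula is a regularized form of the classical Procrustes solution (see Bhatia et al., 2019). For complex matrices, related approximate factorizations follow from the rank comparison theorem of Toms (2008, Theorem 3.15), which we do not use.

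Put $r=k^*$ and $S=\Sigma^*-\Sigma_0^*$. By part (i) we may assume $r<p$. By Theorem 2 it suffices to approximate $S$ uniformly by $FF'$, with $F$ continuous and $p\times k$. Write $\rho(A)=(AA')^{1/2}$, a continuous function of $A$.

*Step 1: Reduction to a box.* For symmetric $M$, let $T(M)$ be the positive part of $M-\lambda_{r+1}(M)I_p$, where the eigenvalues are in decreasing order. The map $T$ is Lipschitz, since eigenvalues and projection onto $\mathcal P_p^+$ are Lipschitz. Its values are positive semidefinite matrices of rank at most $r$, and it fixes every such matrix.

Apply $T$ to symmetric polynomial approximations of $S^{1/2}$. This reduces the problem to $S=R^2$, where $R$ is Lipschitz, positive semidefinite and of rank at most $r$ on a compact box $\mathcal Y\times[a,b]\supset\mathcal X$, with $\mathcal Y\subset\mathbb R^{q-1}$.

*Step 2: Aligning one slice.* In this step fix $t$ and write $R=R(\cdot,t)$. We claim that for every continuous $W:\mathcal Y\to\mathbb R^{p\times k}$ and $\eta>0$ there is a continuous $H:\mathcal Y\to\mathbb R^{p\times k}$ with

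$$\|\rho(H)-R\|<\eta,\qquad\|H-W\|<\|\rho(W)-R\|+\eta.\tag{4}$$

By continuity of $\rho$, it is enough to prove this for a dense set of $W$. We use those satisfying

$$W(y)'v\ne0\quad\text{for all }y\in\mathcal Y\text{ and all nonzero }v\in\operatorname{range}R(y).\tag{5}$$

To see that these are dense, let $W=P+C$, with $P$ a fixed polynomial and $C$ a constant matrix. If (5) fails, it fails for some $v=R(y)w$ where $w$ has at most $r$ nonzero coordinates, one of them equal to $1$. There are finitely many choices of these coordinates, and each leaves $q+r-2$ free parameters in $(y,w)$. Where $v_j\ne0$, the equation $W(y)'v=0$ determines row $j$ of $C$ as a locally Lipschitz function of $(y,w)$ and the other rows. Since

$$q+r-2+(p-1)k<pk,$$

the exceptional $C$ form a Lebesgue null set. So (5) holds for arbitrarily small $C$, which proves density.

Given (5), put

$$M=RWW'R,\qquad H_s=R(M+sI_p)^{-1/2}RW,\quad s>0.$$

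By (5), $M$ and $R$ have the same kernel at every $y$. Hence, as $s\downarrow0$,

$$H_sH_s'=RM(M+sI_p)^{-1}R\ \uparrow\ R^2,\qquad \operatorname{tr}(H_sW')=\operatorname{tr}\big((M+sI_p)^{-1/2}M\big)\ \uparrow\ \operatorname{tr}M^{1/2}.$$

Dini's theorem, applied to the traces, makes both limits uniform on $\mathcal Y$. Now $\operatorname{tr}M^{1/2}$ is the sum of the singular values of $R\rho(W)$, so it is at least $\operatorname{tr}(R\rho(W))$. Thus, uniformly on $\mathcal Y$,

$$\|H_s-W\|_2^2\to\operatorname{tr}R^2+\operatorname{tr}WW'-2\operatorname{tr}M^{1/2}\le\|R-\rho(W)\|_2^2.$$

So $H=H_s$ satisfies (4) for small $s$.

*Step 3: Interpolation.* Choose $a=t_0<\dots<t_n=b$ such that $\|R(\cdot,t)-R(\cdot,t_i)\|<\eta$ for $t\in[t_i,t_{i+1}]$. Apply (4) on successive slices, starting from $W=0$ and then using each output as the next input. This gives continuous $F_0,\dots,F_n$ with

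$$\|\rho(F_i)-R(\cdot,t_i)\|<\eta,\qquad\|F_{i+1}-F_i\|<3\eta.$$

In particular $\|F_i\|\le\|R\|+\eta$. The linear interpolant $F$ in $t$ therefore satisfies $\|FF'-R^2\|=O(\eta)$. Letting $\eta\to0$ completes the proof. ■

## References

R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37(2):165–191, 2019.

A. Bhattacharya and D. B. Dunson. Sparse Bayesian infinite factor models. *Biometrika*, 98(2):291–306, 2011.

D. Durante and D. B. Dunson. Nonparametric Bayes dynamic modeling of relational data. arXiv:1311.4669, 2013.

E. B. Fox and D. B. Dunson. Bayesian nonparametric covariance regression. arXiv:1101.2017, 2011.

E. B. Fox and D. B. Dunson. Bayesian nonparametric covariance regression. *Journal of Machine Learning Research*, 16:2501–2542, 2015.

S. Ghosal and A. Roy. Posterior consistency of Gaussian process prior for nonparametric binary regression. *Annals of Statistics*, 34(5):2413–2429, 2006.

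L. Hardcastle, A. Roy, and P. Samartsidis. Tensor decomposed factor loadings for time-varying covariance estimation and counterfactual imputation. arXiv:2612.16609, 2026.

J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

J. W. Milnor and J. D. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

I. Steinwart. On the influence of the kernel on the consistency of support vector machines. *Journal of Machine Learning Research*, 2:67–93, 2001.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10):4635–4643, 2006.

S. T. Tokdar and J. K. Ghosh. Posterior consistency of logistic Gaussian process priors in density estimation. *Journal of Statistical Planning and Inference*, 137:34–42, 2007.

A. S. Toms. Stability in the Cuntz semigroup of a commutative C\*-algebra. *Proceedings of the London Mathematical Society*, 96(1):1–25, 2008.

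A. W. van der Vaart and J. H. van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections*, 3:200–222, 2008.
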